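# COUNTING WITHOUT PEELING: A SHORT PROOF OF ROBUST POMDP RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic POMDP can be recovered exactly from one slightly corrupted trajectory, without resets, by Counterfactual Successive Projection (CfactSP; Anonymous, 2026). We give a short, self-contained proof of this guarantee. The proof applies to the unmodified algorithm and yields the instance-dependent theorem with its original constants, under slightly weaker hypotheses. A single elementary inequality for sums of indicators replaces variance peeling, the analysis of random denominators, and the separate martingale argument for transitions. A halving argument replaces homing sequences. It also lowers the exponent in the worst-case corruption and sample bounds from $r^2$ to $O(r\log r)$, where $r$ is the number of states.

## 1 INTRODUCTION

An agent that cannot reset its environment must learn from overlapping pieces of a single trajectory. Anonymous (2026), which we call the *source paper*, shows that this suffices when the environment is a deterministic machine subject to rare corruptions. Their algorithm searches for histories that determine the hidden state and reads the machine off the statistics that follow them. The guarantee has a worst-case form (their Theorem 3) and a precise instance-dependent form (their Theorem 9). Its proof passes through thirteen lemmas and four intermediate theorems.

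Our first contribution is a proof of the precise form from four short lemmas. The main idea is to measure every sampling error against an *observed* count, which is the quantity that the algorithm's frequency filter controls. Our second contribution is a simpler construction of state-determining histories. These histories are also shorter, so the worst-case form follows with a better exponent.

## 2 PROBLEM SETTING: ONE CORRUPTED TRAJECTORY

Let $\mathcal P$ be a deterministic POMDP with state, action and observation sets $\mathcal S,\mathcal A,\mathcal O$ of sizes $r,n,m$. From state $s$, an action word $w$ leads to the state $s\cdot w$ and emits the word $\mathrm{out}(s,w)$. We make two assumptions on $\mathcal P$.

- **Connectivity.** For some integer $D\ge0$, any state can be led to any other in at most $D$ steps.
- **Separation.** Any two distinct states emit different words under some common action word. A length $L$ is *separating* if words of length $L$ suffice for all pairs.

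The learner sees $(a_1,o_1,\dots,a_N,o_N)$ and must recover $\mathcal P$ up to a renaming of states. The actions are independent and uniform, and the initial state has an arbitrary distribution. The data come from an *$\epsilon$-corruption* $\tilde{\mathcal P}$: a time-homogeneous POMDP whose transition and observation rows are within total variation distance $\epsilon$ of those of $\mathcal P$.

Step $t$ is a *deviation* if $(o_t,s_{t+1})\ne(\mathrm{out}(s_t,a_t),\,s_t\cdot a_t)$. Let $\beta<1$ bound the probability of a deviation at every state and action. For $\epsilon<1/2$, the choice $\beta=2\epsilon$ is always valid.

A *history* is a word of action-observation pairs. It is *feasible* if $\mathcal P$ produces it from some state. A feasible history is an *anchor* for $s$ if all runs of $\mathcal P$ that produce it end in $s$. Let $K_*$ be the least integer such that every state has an anchor of length at most $K_*$.

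## 3 ROBUST RECOVERY BY COUNTING

For each frequent history, CfactSP forms a row of empirical responses to all action words of length $L$. It takes tensor powers of these rows, selects rows by successive projection, and rounds them by majority vote. Appendix A.1 specifies the procedure.

**Theorem 1 (Worst-case recovery).** *There are universal constants $c_1,c_2>0$ with the following property. Let $k=r\log_2(2r)$ and $\delta\in(0,1)$, and suppose that*

$$\epsilon\le\max\{2,n\}^{-c_1k},\qquad N\ge\max\{2,nm\}^{c_2k}\log\frac2\delta .$$

*Then CfactSP, with the parameters of Appendix A.6, returns exactly $r$ states and the transitions and observations of $\mathcal P$, up to a permutation of states, with probability at least $1-\delta$.*

Since $k\le r^2$, this implies Theorem 3 of the source paper. We derive it from Theorem 2 in Appendix A.5, which implies their Theorem 9. Four observations shorten the argument.

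**Errors relative to observed counts.** The algorithm needs only one fixed relative accuracy $\theta$. An exponential moment at that fixed parameter bounds the error of a count $S$ by $\theta S+2\theta n_{\min}$, where $n_{\min}$ is the filter threshold. Dividing by a count that has passed the filter then gives an error of order $\theta$ directly. No variances, dyadic ranges or preliminary denominator bounds are needed.

**Transitions as longer tests.** A test of length $L$ after the history $h\cdot(a,o)$ is the tail of a test of length $L+1$ after $h$. The majority argument that identifies the state of $h$ therefore also identifies its successors. We never study the state distribution after the extension of a selected history.

**Near-duplicates by Bernoulli's inequality.** If a mixture of unit vectors gives weight at least $1-\rho\ge1/2$ to $v$, its squared norm is at most a power of its inner product with $v$. A bound of this multiplicative form passes unchanged to tensor powers.

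**Anchors by halving.** A homing sequence must determine the state for every possible response, whereas an anchor needs only one response. We may therefore always follow the response shared by the fewest candidate states.

## 4 RELATED WORK

The closest work is the source paper, which contains the only earlier proof we know. The algorithm and the form of the hypotheses are theirs. We also keep several of their ideas, all proved again below: mixtures weighted by empirical state frequencies, recurrence in blocks, charging misleading anchor occurrences to deviations, and the selection induction with its Lipschitz, mixture-norm, hull and Gram-matrix estimates. Their theorem on exact counterfactual input is a separate result and is not treated here.

Robust analyses of successive projection go back to Arora et al. (2013) and Gillis & Vavasis (2014). Our counting lemma is the exponential argument of Freedman (1973), combined with the convexity device that Hoeffding (1963) used for dependent sums. Bounds in terms of realized rather than predictable variation are also well known (Cesa-Bianchi et al., 2007; Fan et al., 2015), and the first of these papers uses the same inequality $\log(1+x)\ge x-x^2$.

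Rivest & Schapire (1993) learn automata without resets using homing sequences, and Dean et al. (1995) allow noisy outputs. Anchors correspond to the synchronizing words of Travers & Crutchfield (2011). The separating length $r-1$ is due to Moore (1956). Our halving argument modifies the classical homing construction (Kohavi & Jha, 2009) and may be folklore.

## 5 CONCLUSION

The guarantee for CfactSP follows from one counting inequality, one majority argument and one geometric estimate. The worst-case bounds remain exponential, and we do not determine whether the factor $\log r$ in the exponent is necessary.

## A THE ALGORITHM AND COMPLETE PROOFS

### A.1 The Algorithm

The parameters are positive integers $K,L,C,n_{\min}$. Put $G=n^L$, $d=m^L$ and $\Phi(z)=z^{\otimes C}$. All norms are Euclidean. We restate the procedure of Section D.1 of the source paper with every row divided by $\sqrt G$, so that its tolerance $\tau=1/(2\sqrt G)$ becomes $1/(2G)$.

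**Rows.** For a history $h$ with $|h|\le K$, define

$$I_h=\{t:\ |h|\le t\le N-L,\ (ao)_{t-|h|+1:t}=h\},\qquad N_h=|I_h|.$$

Let $N(h,w)$ count the times $t\in I_h$ followed by the action word $w$. Let $N(h,w,y)$ count those at which the response to $w$ is $y$. Call $h$ *frequent* if $N(h,g)\ge n_{\min}$ for all $g\in\mathcal A^L$. The row of a frequent history is

$$z_h(g,y)=\frac{N(h,g,y)}{\sqrt G\,N(h,g)},\qquad g\in\mathcal A^L,\ y\in\mathcal O^L .$$

Note that $\|z_h\|\le1$. For each $g$, the *rounded row* $\mathcal R(h)$ has the entry $1/\sqrt G$ at a most common response to $g$, and zeros elsewhere.

**Candidates.** A frequent history $h$ with $|h|<K$ belongs to the candidate set $E$ if two conditions hold for every action $a$. The rounded responses to all words $g$ beginning with $a$ must share a first observation $o_h(a)$, and the history $h\cdot(a,o_h(a))$ must be frequent.

**Selection.** Starting with nothing selected, repeat the following steps.

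1. Stop if every $z_h$, $h\in E$, lies within distance $1/(2G)$ of the convex hull of the origin and the selected rounded rows.
2. Otherwise, let $R$ project onto the orthogonal complement of the vectors $\Phi(f)$, where $f$ ranges over the selected rounded rows. Select an unselected $h\in E$ maximizing $\|R\Phi(z_h)\|$, and record $\mathcal R(h)$.

**Output.** The states are the selected histories. Under action $a$, the state $h$ emits $o_h(a)$ and moves to the selected history whose rounded row equals $\mathcal R(h\cdot(a,o_h(a)))$.

The procedure instead returns INCONCLUSIVE if $E$ is empty, if it stops with nothing selected, if it runs out of candidates, if a new rounded row $f$ is a repeat or has $R\Phi(f)=0$, or if a successor has no unique match.

### A.2 Notation and Conditions

**Geometry.** The ideal row of state $s$ is the unit vector $v_s(g,y)=\mathbf 1\{y=\mathrm{out}(s,g)\}/\sqrt G$. For $P\subseteq\mathcal S$, let $R_P$ project onto the orthogonal complement of $\{\Phi(v_t):t\in P\}$. Define

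$$u=1-\max_{s\ne t}\langle v_s,v_t\rangle,\qquad \Delta_C=\min_{P\subsetneq\mathcal S}\ \min_{s\notin P}\|R_P\Phi(v_s)\|,$$

with $u=1$ if $r=1$. When $L$ is separating, $1/G\le u\le1$.

**Sampling.** Put $H=\sum_{j=0}^K(nm)^j$ and $F=G(d+1)H$. Fix $\delta\in(0,1)$ and any $\Lambda\ge\log(8F/\delta)$. Set

$$\theta=\sqrt{L\Lambda/n_{\min}},\qquad \eta_\beta=1-(1-\beta)^L,\qquad \eta=2(\sqrt d+1)\theta+\eta_\beta,$$

$$W=D+K,\qquad \mu=\Big\lfloor\frac{N-L}W\Big\rfloor\Big(\frac{1-\beta}n\Big)^W .$$

Let $B_N=2\beta N+\log(4/\delta)$ if $\beta>0$, and $B_N=0$ if $\beta=0$.

**Conditions.** In Appendices A.3–A.5 we assume that $L$ is separating, that $K>K_*$, and that some $0\le\xi\le\rho$ satisfy:

- **(a)** $\mu\ge4Gn_{\min}$ and $2KB_N\le\xi\mu$.
- **(b)** $\rho+\beta+\eta_\beta+8\theta<1/2$.
- **(c)** $\xi+\eta<1/(4G)$.
- **(d)** $\varphi+2C\xi+4C\eta<\Delta_C$, where $\varphi=\max\{(1-u\rho)^{C/2},\sqrt\rho\}$.

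In particular, $\rho<1/2$ and $\theta<1/16$.

### A.3 Counting Along the Trajectory

**Lemma 1 (Counting).** *Let $(\mathcal G_t)$ be a filtration and $\ell\ge1$ an integer. Let $X_t\in\{0,1\}$ be $\mathcal G_{t+\ell}$-measurable, for $t$ in a fixed finite range. Put $S=\sum_tX_t$ and $Q=\sum_t\mathbb E[X_t\mid\mathcal G_t]$. For any $x>-1$ and $\lambda>0$, with probability at least $1-e^{-\lambda}$,*

$$S\log(1+x)\le xQ+\ell\lambda .$$

*Proof.* Write $p_t=\mathbb E[X_t\mid\mathcal G_t]$ and $Y_t=(1+x)^{X_t}e^{-xp_t}$. Then $\mathbb E[Y_t\mid\mathcal G_t]=(1+xp_t)e^{-xp_t}\le1$. By successive conditioning, each product $Z_j=\prod_{t\equiv j\ (\mathrm{mod}\ \ell)}Y_t$ has mean at most one. By the AM–GM inequality, so does

$$(Z_1\cdots Z_\ell)^{1/\ell}=\exp\big((S\log(1+x)-xQ)/\ell\big).$$

Markov's inequality completes the proof. □

Take $x=\pm\theta$ and $\lambda=\Lambda$, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. If $\ell\le2L$, then $\ell\Lambda/\theta\le2\theta n_{\min}$. Hence, with probability at least $1-2e^{-\Lambda}$,

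$$|S-Q|\le\theta S+2\theta n_{\min}. \tag{1}$$

**The good event.** Let $\mathcal F_t$ be generated by the first $t$ action-observation pairs and the states $s_1,\dots,s_{t+1}$. For the analysis, run the process for one extra step. This defines $N(h,w)$ and $N(h,w,y)$ for $|w|=L+1$ as well, with the same sets $I_h$.

Let $b_h$ be the empirical distribution of $s_{t+1}$ over $t\in I_h$, chosen arbitrarily if $I_h$ is empty. Let $p_{h,w}$ be the law of the response of $\tilde{\mathcal P}$ to $w$ from the initial distribution $b_h$. We apply Lemma 1 to three kinds of counts.

1. *Tests.* Let $|w|\in\{L,L+1\}$ and $|h|+|w|\le K+L$. Apply (1) to $N(h,w)$ and to each $N(h,w,y)$, with $\mathcal G_t=\mathcal F_t$ and $\ell=|w|$. The event $t\in I_h$ and the state $s_{t+1}$ are $\mathcal F_t$-measurable. So the respective values of $Q$ are $N_hn^{-|w|}$ and $N_hn^{-|w|}p_{h,w}(y)$.

2. *Visits.* Let $h$ be feasible with $|h|\le K$. For $0\le j<\lfloor(N-L)/W\rfloor$, let $X_j$ indicate that $I_h$ meets $(jW,(j+1)W]$. Apply (1) with $\mathcal G_j=\mathcal F_{jW}$ and $\ell=1$. From any state, $\mathcal P$ can walk to a state that produces $h$ and then produce it, in at most $W$ steps in total. Each of these steps is followed with conditional probability at least $(1-\beta)/n$. Thus $Q\ge\mu$, while $S\le N_h$. (For the empty history, every $X_j$ equals one.)

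3. *Deviations.* Apply Lemma 1 to the deviations among the first $N$ steps, with $x=2$, $\ell=1$ and $\lambda=\log(4/\delta)$. Since $Q\le\beta N$ and $\log3>1$, there are at most $B_N$ of them, except with probability $\delta/4$. (If $\beta=0$, there are almost surely none.)

There are $F$ test counts with $|w|=L$. There are at most $F$ with $|w|=L+1$, because at most $H/(nm)$ histories have $|h|<K$. There are at most $H\le F$ visit counts. So all these bounds hold together with probability at least

$$1-6Fe^{-\Lambda}-\delta/4\ge1-\delta .$$

We work on this event through Appendix A.5. The rest of the argument is deterministic.

**Lemma 2 (Rows and majority votes).** *Every frequent history $h$ satisfies*

$$\Big\|z_h-\sum_sb_h(s)v_s\Big\|\le2\eta .$$

*If $b_h(s)\ge1-\rho$, then $\mathcal R(h)=v_s$. If, in addition, $|h|<K$ and $h'=h\cdot(a,\mathrm{out}(s,a))$ is frequent, then $\mathcal R(h')=v_{s\cdot a}$.*

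*Proof.* Consider a test count $T=N(h,w)\ge n_{\min}$. The errors in (1) for $N(h,w)$ and $N(h,w,y)$ are both at most $3\theta T$. Eliminating $N_hn^{-|w|}$ between the two bounds gives

$$\Big|\frac{N(h,w,y)}T-p_{h,w}(y)\Big|\le3\theta\big(1+p_{h,w}(y)\big). \tag{2}$$

For $g\in\mathcal A^L$, the empirical response law is therefore within distance $3\theta(\sqrt d+1)$ of $p_{h,g}$. From state $s$, the response is $\mathrm{out}(s,g)$ with probability at least $1-\eta_\beta$. So $p_{h,g}$ is within distance $2\eta_\beta$ of the $b_h$-mixture of the point masses at these words. The two distances sum to at most $2\eta$. Averaging the squared bound over $g$ proves the first claim.

Now let $b_h(s)\ge1-\rho$ and $y=\mathrm{out}(s,w)$. By (b),

$$p_{h,w}(y)\ge(1-\rho)(1-\beta)^{L+1}\ge1-\rho-\beta-\eta_\beta>\tfrac12+8\theta .$$

Also $2\theta T\ge2L\Lambda/\theta\ge1$. Hence (2) gives

$$N(h,w,\mathrm{out}(s,w))>\tfrac12N(h,w)+1 . \tag{3}$$

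Taking $w=g\in\mathcal A^L$ shows that $\mathcal R(h)=v_s$.

For $h'$, take $w=ag$. This is allowed because $N(h,ag)\ge N(h',g)\ge n_{\min}$. Every occurrence counted on the left of (3), except possibly the one at $t=N-L$, is also counted by $N(h',g,\mathrm{out}(s\cdot a,g))$. This count therefore exceeds $\frac12N(h',g)$ for every $g$, so $\mathcal R(h')=v_{s\cdot a}$. □

### A.4 Anchors and Row Geometry

**Lemma 3 (Anchors are candidates).** *For every state $s$, there is $h_s\in E$ with $b_{h_s}(s)\ge1-\xi$ and $\|z_{h_s}-v_s\|\le2(\xi+\eta)$.*

*Proof.* Let $h$ be feasible with $|h|\le K$. The visit bound gives $(1+\theta)N_h\ge\mu-2\theta n_{\min}$, so $N_h\ge\mu/2\ge2Gn_{\min}$ by (a). The test bound then gives $(1+\theta)N(h,g)\ge(2-2\theta)n_{\min}$ for all $g\in\mathcal A^L$. Thus $h$ is frequent.

Let $h_s$ be an anchor for $s$ of length less than $K$. An occurrence of $h_s$ that ends outside $s$ contains a deviation, and each deviation lies in at most $K$ occurrences. Therefore

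$$1-b_{h_s}(s)\le\frac{KB_N}{\mu/2}\le\xi .$$

The mixture $\sum_tb_{h_s}(t)v_t$ is then within $2\xi$ of $v_s$. Lemma 2 gives the distance bound and $\mathcal R(h_s)=v_s$. In particular, $o_{h_s}(a)=\mathrm{out}(s,a)$ for every $a$. The corresponding extensions of $h_s$ are feasible, hence frequent, so $h_s\in E$. □

**Lemma 4 (Small residuals).** *Let $b$ be a distribution on $\mathcal S$, let $z=\sum_sb(s)v_s$, and let $P\subseteq\mathcal S$. If $b(s)<1-\rho$ for all $s\notin P$, then $\|R_P\Phi(z)\|\le\varphi$.*

*Proof.* We use the identity $\langle\Phi(x),\Phi(x')\rangle=\langle x,x'\rangle^C$.

Suppose first that $b(s)<1-\rho$ for every $s$. Then $\langle z,v_s\rangle\le1-u(1-b(s))\le1-u\rho$ for every $s$. Averaging with weights $b(s)$ gives $\|z\|^2\le1-u\rho$. So $\|\Phi(z)\|\le(1-u\rho)^{C/2}$.

Otherwise, $b(s)\ge1-\rho$ for some $s\in P$, and hence $\|z-(1-\rho)v_s\|\le\rho$. Put $c=\langle z,v_s\rangle\in[0,1]$. Squaring and applying Bernoulli's inequality with exponent $2(1-\rho)\ge1$ gives

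$$\|z\|^2\le1-2(1-\rho)(1-c)\le c^{2(1-\rho)} .$$

The residual is at most the distance from $\Phi(z)$ to the line spanned by $\Phi(v_s)$. With $x=c^{2C}$, this yields

$$\|R_P\Phi(z)\|^2\le\|z\|^{2C}-x\le x^{1-\rho}-x\le\rho ,$$

where the last step uses $x^{1-\rho}\le(1-\rho)x+\rho$. □

### A.5 Assembling the Main Result

**Theorem 2 (Instance-dependent recovery).** *Let $L$ be separating and $K>K_*$, and suppose that (a)–(d) hold for some $0\le\xi\le\rho$. With probability at least $1-\delta$, CfactSP selects exactly the $r$ rows $v_s$ and returns the transitions and observations of $\mathcal P$ under one permutation of the states.*

*Proof.* Changing one tensor factor at a time shows that $\Phi$ is $C$-Lipschitz on the unit ball. We prove the following invariant by induction: the selected histories correspond bijectively to a set $P\subseteq\mathcal S$, and the history $h$ corresponding to $s$ has $b_h(s)\ge1-\rho$. By Lemma 2, its rounded row is then $v_s$, so the algorithm's projector is $R_P$. Initially $P=\varnothing$.

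*Suppose some state $s$ is not in $P$.* The anchor $h_s$ is unselected, since $b_{h_s}(s)>1/2$. Every point $x$ of the current hull has $\langle x,v_s\rangle\le1-u$, and hence $\|v_s-x\|\ge u\ge1/G$. By Lemma 3 and (c), the distance from $z_{h_s}$ to the hull is at least

$$1/G-2(\xi+\eta)>1/(2G).$$

So the algorithm does not stop, and it selects some $h$. Put $z=\sum_tb_h(t)v_t$. Lemma 2, the maximality of $h$, Lemma 3 and (d) give, in this order,

$$
\begin{aligned}
\|R_P\Phi(z)\|&\ge\|R_P\Phi(z_h)\|-2C\eta\\
&\ge\|R_P\Phi(z_{h_s})\|-2C\eta\\
&\ge\Delta_C-2C\xi-4C\eta>\varphi .
\end{aligned}
$$

By Lemma 4, $b_h(s')\ge1-\rho$ for some $s'\notin P$. The rounded row $v_{s'}$ is new and has residual at least $\Delta_C>0$, so it is accepted. The invariant is preserved.

*Suppose $P=\mathcal S$.* By Lemma 2 and (c), every candidate row lies within $2\eta<1/(2G)$ of the hull, so the algorithm stops. Let $h$ be the history selected for $s$. Then $o_h(a)=\mathrm{out}(s,a)$. The extension $h\cdot(a,o_h(a))$ is frequent because $h\in E$, so it rounds to $v_{s\cdot a}$ by Lemma 2. This row was selected exactly once. Thus every observation and transition is correct, and no inconclusive case occurs. □

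**Theorem 9 of the source paper is a special case.** That theorem takes $D$ to be the diameter and $\Lambda=\log(4J_NF_0/\delta)$, where $J_N\ge2$ and $F_0\ge GL(d+1)H\ge F$. This value of $\Lambda$ is admissible here, and with it $\eta,\mu,B_N,u,\Delta_C$ agree with their definitions. Their hypotheses imply ours:

- Conditions 2 and 3 include $\mu\ge4Gn_{\min}$ and $2KB_N/\mu\le\xi$, which is (a).
- Condition 6 reads $\rho_{\rm child}+8\theta+\eta_\beta<1/2$, where $\rho_{\rm child}\ge\rho+\beta$ by its definition. This implies (b).
- Condition 5 is (c).
- Condition 4 is (d) with the larger quantity $\sqrt{\rho/(1-\rho)}$ in place of $\sqrt\rho$.

### A.6 Worst-Case Bounds

**Lemma 5 (Short tests and anchors).** *The length $\max\{1,r-1\}$ is separating. For every separating length $L$, we have $K_*\le L\lfloor\log_2r\rfloor+D$.*

*Proof.* Call two states $j$-equivalent if they respond identically to all words of length $j$. They are $(j+1)$-equivalent exactly when every action gives equal observations and $j$-equivalent successors. So once an increase of $j$ splits no class, no later increase does. At most $r-1$ increases can split a class, which proves the first claim.

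For the second claim, start with the empty history. Let $U$ be the set of states in which a run of $\mathcal P$ producing the current history can end. If $|U|\ge2$, choose $g\in\mathcal A^L$ separating two members of $U$. Some response $y$ to $g$ is given by at least one and at most $|U|/2$ members of $U$. Appending the actions $g$ with observations $y$ keeps the history feasible and at least halves $|U|$. After at most $\lfloor\log_2r\rfloor$ rounds the history is an anchor. At most $D$ further steps turn it into an anchor for any prescribed state. □

*Proof of Theorem 1.* Take

$$D=r-1,\qquad L=\max\{1,r-1\},\qquad K=L\lfloor\log_2r\rfloor+r .$$

By Lemma 5, $L$ is separating and $K>K_*$. Also $L\le K\le W\le2k$. Set

$$C=8rG,\qquad \nu=\frac{n^{-W}}{32GW},\qquad n_{\min}=\lceil\nu N\rceil,\qquad \rho=\frac14,\qquad \xi=\frac1{24C},$$

with $\beta=2\epsilon$ and $\Lambda=\log(8F/\delta)$. We claim that (a)–(d) follow from

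$$\beta\le\frac{\xi\nu}K,\qquad \nu N\ge\frac{64dK\Lambda}{\xi^2}. \tag{4}$$

*Condition (a).* By (4), we have $\beta\le1/(2W)$ and $N\ge1/\nu\ge2(L+W)$. Hence

$$\mu\ge\frac{Nn^{-W}}{4W}=8G\nu N\ge4Gn_{\min},\qquad 2KB_N\le4K\beta N+2K\Lambda\le5\xi\nu N\le\xi\mu .$$

*Conditions (b) and (c).* By (4), $\theta\le\xi/(8\sqrt d)$ and $\eta_\beta\le L\beta\le\xi/2$. So $\eta\le\xi$, which gives (c). Since $\beta\le\eta_\beta$, we also have $\beta+\eta_\beta+8\theta\le2\eta<1/4$, which gives (b).

*Condition (d).* Since $u\ge1/G$, we have $(1-u\rho)^{C/2}\le e^{-r}<1/2$. The left side of (d) is therefore at most $1/2+6C\xi=3/4$. The Gram matrix of the vectors $\Phi(v_s)$ has unit diagonal and off-diagonal entries in $[0,e^{-8r}]$. By diagonal dominance, its least eigenvalue is at least $1-re^{-8r}>9/16$. For $s\notin P$, the vector $R_P\Phi(v_s)$ is a linear combination of these vectors with one coefficient equal to one. Hence $\Delta_C>3/4$.

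Finally, $K$, $1/\xi$ and $1/\nu$ are at most $\max\{2,n\}^{O(k)}$, and $d$ and $F$ are at most $\max\{2,nm\}^{O(k)}$, with universal implied constants. Also $\Lambda\le\log_2(8F)\log(2/\delta)$. For sufficiently large universal $c_1,c_2$, the hypotheses of Theorem 1 therefore imply (4), and Theorem 2 applies. □
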